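\documentclass[10pt,conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}

\newcommand{\mc}{\mathcal}
\newcommand{\mb}{\mathbf}

\begin{document}

\title{A Correction and a Short Proof of the Redundancy Bound for Finite-Length Universal Compression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we revisit the bound of Beirami and Fekri on the probability that a source with $d$ parameters, drawn from Jeffreys' prior, is compressed with redundancy below $(1-\epsilon)\frac d2\log n$. We show that the bound is false as printed, even for Bernoulli sources: its constant $2\pi$ must be raised to $2\pi e$. We give a short proof of the corrected bound that applies to all uniquely decodable codes and needs no expansion of the minimax or the Bayes redundancy. For memoryless sources, the corrected bound holds at every length with no error term. For families with an efficient estimator, including smooth Markov families, it holds up to a factor $1+o(1)$. Finally, we show that neither this factor nor the additional assumption can be dropped in general.
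\end{abstract}

\section{Introduction}
\label{sec:intro}
A storage system that compresses short files one at a time must learn the statistics of each file from that file alone. The cost of learning grows only logarithmically with the length, but for short files it is a noticeable part of the output. Hence, one would like lower bounds on this cost that have explicit constants and hold for most sources at a {\em finite} length.

Let $\mc{A}$ be a finite alphabet, and let $\mc{P}^d=\{\mu_\theta:\theta\in\Theta^d\}$ be a family of sources over $\mc{A}$, where $\Theta^d\subset\mathbb{R}^d$. We write $\mb{E}$ for the expectation under $\mu_\theta$ and $\log$ for the binary logarithm. A {\em length function} is a map $l_n:\mc{A}^n\to[0,\infty]$ that satisfies Kraft's inequality $\sum_{x^n}2^{-l_n(x^n)}\le1$. Its expected redundancy is
\begin{equation}
R_n(l_n,\theta)=\mb{E}\left[l_n(X^n)+\log\mu_\theta(X^n)\right].
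\end{equation}

Rissanen proved that the redundancy is at least $(1-\epsilon)\frac d2\log n$ outside a set of parameters of vanishing volume~\cite{Rissanen84,Rissanen86}. Merhav and Feder extended this converse to general classes of sources~\cite{MF95,FM96}. The main theorem of Beirami and Fekri~\cite[Theorem~1]{BF11} is an explicit finite-length bound on the exceptional set. Its proof is omitted in~\cite{BF11}.

That theorem cannot be proved as printed, because it is false. In this paper, we give counterexamples, and we prove a corrected statement by an elementary argument. Each way in which our statement is weaker than the printed one is justified by a counterexample. Section~\ref{sec:background} reviews the earlier work and states the problem. Section~\ref{sec:main} contains the corrected bound, its proof, and the optimality of its constant. Section~\ref{sec:results} discusses consequences and the role of the assumptions.

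\section{Background Review and Problem Statement}
\label{sec:background}
In this section, we recall the bound of~\cite{BF11} and the known route to bounds of its kind. Let $I_n(\theta)$ be the Fisher information matrix of $X^n$ divided by $n$. The assumptions of~\cite{BF11} are:
\begin{enumerate}
\item $\Theta^d$ is compact.
\item $I_n(\theta)$ converges to a limit $I(\theta)$.
\item Each $I_n$ is continuous on $\Theta^d$.
\item $J=\int_{\Theta^d}|I(\theta)|^{\frac12}d\theta$ is finite.
\item The parametrization is minimal.
\end{enumerate}
Denote $dV=|I(\theta)|^{\frac12}d\theta$. Jeffreys' prior is $\mb{P}=V/J$, where $J>0$ is understood.

A {\em conditional two--stage code} is specified by a set $\Phi^m\subset\Theta^d$ of $2^m$ points. Let $S_m(\phi)$ be the set of sequences whose likelihood over $\Phi^m$ is maximized at $\phi$, and let $\gamma=\gamma(x^n)$ be a maximizer for $x^n$. The code has the lengths
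\begin{equation}
l_n^{c2p}(x^n)=m+\log\frac{\mu_\gamma(S_m(\gamma))}{\mu_\gamma(x^n)}.
\end{equation}
Each value of $\gamma$ contributes at most $2^{-m}$ to the Kraft sum, so this is a length function. The claim of~\cite[Theorem~1]{BF11} is that for every real $\epsilon$,
\begin{equation}
\mb{P}\left[\frac{R_n(l_n^{c2p},\theta)}{\frac d2\log n}\ge1-\epsilon\right]\ge1-\frac1J\left(\frac{2\pi}{n^\epsilon}\right)^{\frac d2}.
\label{eq:printed}
\end{equation}

Two known results put this claim in context. Neither is used in the proofs of our theorems. The first is due to Clarke and Barron~\cite{CB90,CB94} for compact subsets of the open simplex, and to Xie and Barron~\cite{XB97} for the whole simplex.
\begin{fact}
For the memoryless sources on $d+1$ letters, the minimax redundancy $\bar R_n=\min_{l_n}\max_\theta R_n(l_n,\theta)$ satisfies
\begin{equation}
\bar R_n=\frac d2\log\frac{n}{2\pi e}+\log J+o(1).
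\label{eq:minimax}
\end{equation}
\label{fact:minimax}
\end{fact}
In~\cite{BF11}, this formula is quoted with $2\pi$ in place of $2\pi e$. The second result is due to Feder and Merhav~\cite{FM96}; we state it without integer constraints on the lengths.
\begin{fact}
Let $w$ be a prior and let $l_n^w=-\log\int\mu_\theta\,dw$. For every length function $l_n$ and every $t>0$,
\begin{equation}
w\{\theta:R_n(l_n,\theta)\le R_n(l_n^w,\theta)-t\}\le2^{-t}.
\end{equation}
\label{fact:FM}
\end{fact}

The shortest earlier route that we know to a bound like~(\ref{eq:printed}) combines Fact~\ref{fact:FM} with a uniform expansion of the redundancy of Jeffreys' mixture. Nearly all the work lies in that expansion. It is obtained by approximating the mixture and controlling the error in expectation~\cite{CB90,CB94,Atteson99}. In the memoryless case, this takes Stirling's formula and estimates of logarithmic moments of binomial variables~\cite{XB97}. The recent explicit version~\cite[Lemma~1]{BFBD26} requires $n\theta_a>2$ for every letter $a$, and has an error of order $\sum_a1/(n\theta_a)$. Thus, it does not give a bound free of error terms. Our aim is to avoid the mixture altogether.

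Conditions 1--5 alone do not imply~(\ref{eq:printed}) with any constant (Section~\ref{subsec:general}). Rissanen's theorem has an assumption on the estimation of $\theta$, and for general families we need one as well:
\begin{enumerate}
\setcounter{enumi}{5}
\item $I$ is continuous and positive definite on $\Theta^d$, and there are estimators $\hat\theta_n:\mc{A}^n\to\mathbb{R}^d$ such that
\begin{equation}
\sup_\theta\ n\,\mb{E}\,(\hat\theta_n-\theta)^{\!\top}I(\theta)(\hat\theta_n-\theta)\le d+o(1).
\label{eq:efficient}
\end{equation}
\end{enumerate}
We verify this condition for smooth Markov families in Theorem~\ref{thm:markov}.

\section{Main Results on the Redundancy}
\label{sec:main}
In this section, we first prove the corrected form of~(\ref{eq:printed}).
\begin{theorem}
Let $\theta$ follow Jeffreys' prior. For every $n\ge2$, every length function $l_n$, and every real $\epsilon$,
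\begin{equation}
\mb{P}\left[\frac{R_n(l_n,\theta)}{\frac d2\log n}\ge1-\epsilon\right]\ge1-\frac{\kappa_n}{J}\left(\frac{2\pi e}{n^\epsilon}\right)^{\frac d2},
\label{eq:main}
\end{equation}
where $\kappa_n$ depends on neither $l_n$ nor $\epsilon$, and
\begin{itemize}
\item[(a)] $\kappa_n=1$ for memoryless sources on $d+1$ letters, with $\Theta^d$ the simplex or any subset of positive volume;
\item[(b)] $\kappa_n\to1$ for every family that satisfies Conditions 1--6.
\end{itemize}
\label{thm:main}
\end{theorem}

The idea is to weight each pair $(x^n,\theta)$ by $e^{-T/2}$, where $T$ is a chi-square statistic. Only the mean of $T$ and one integral are then needed.

\begin{lemma}
Let $T(x^n,\theta)\ge0$ be measurable. Suppose that $\mb{E}\,T(X^n,\theta)\le\tau$ for all $\theta$, and that $\int e^{-T(x^n,\theta)/2}dV\le Z$ for all $x^n$. Then, for every $l_n$ and every real $R_0$,
\begin{equation}
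V\{\theta:R_n(l_n,\theta)<R_0\}\le2^{R_0}e^{\tau/2}Z.
\end{equation}
\label{lem:kernel}
\end{lemma}
\begin{IEEEproof}
By Jensen's inequality,
\begin{align}
2^{-R_n(l_n,\theta)}e^{-\tau/2}&\le\mb{E}\,\frac{2^{-l_n(X^n)}e^{-T(X^n,\theta)/2}}{\mu_\theta(X^n)}\nonumber\\
&\le\sum_{x^n}2^{-l_n(x^n)}e^{-T(x^n,\theta)/2}.
\end{align}
Integrating and using Kraft's inequality gives $\int2^{-R_n}dV\le e^{\tau/2}Z$. Now apply Markov's inequality.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
We use Lemma~\ref{lem:kernel} with $2^{R_0}=n^{(1-\epsilon)d/2}$. It suffices to achieve $\tau=d$ and $Z=(2\pi/n)^{d/2}$, exactly in case (a) and up to factors $1+o(1)$ in case (b).

(a) We may discard the boundary of the simplex, which is a null set. Let $\theta_a$ be the probability of the letter $a$, so that $|I(\theta)|=\prod_a\theta_a^{-1}$, and let $N_a$ be its count in $x^n$. Take Pearson's statistic
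\begin{equation}
T=\sum_a\frac{(N_a-n\theta_a)^2}{n\theta_a}=\sum_a\frac{N_a^2}{n\theta_a}-n.
\end{equation}
Its mean is $\sum_a(1-\theta_a)=d$. To bound the integral, let
\[
g_y(s)=(2\pi s)^{-\frac12}e^{-(s-y)^2/(2s)},\qquad s>0.
\]
Here $g_0$ is the chi-square density with one degree of freedom, and for $y>0$,
\begin{equation}
\int_0^\infty g_y(s)\,ds=\int_0^\infty\frac ys\,g_y(s)\,ds=1.
\label{eq:g}
\end{equation}
Indeed, $s\mapsto y^2/s$ exchanges the two integrals, and $z=(s-y)/\sqrt s$ turns their average into the integral of the standard normal density.

Integrate the probability density $\prod_ag_{N_a}(\lambda_a)$ in the coordinates $\lambda_a=s\theta_a$, which have Jacobian $s^d$. Since
\[
\sum_a\frac{(s\theta_a-N_a)^2}{s\theta_a}=\frac{(s-n)^2}{s}+\frac ns\,T,
\]
we obtain, with $\psi(u)=u^{-d/2}e^{-uT/2}$ and $\theta$ ranging over the whole simplex,
\begin{equation}
1=\left(\frac n{2\pi}\right)^{\frac d2}\int\!\!\int_0^\infty\psi\left(\frac ns\right)g_n(s)\,ds\,dV.
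\end{equation}
The function $\psi$ is log-convex, hence convex. By~(\ref{eq:g}) and Jensen's inequality, the inner integral is at least $\psi(1)=e^{-T/2}$. Therefore, $\int e^{-T/2}dV\le(2\pi/n)^{d/2}$.

(b) Take $T=n(\theta-t)^{\!\top}I(\theta)(\theta-t)$ with $t=\hat\theta_n(x^n)$. By~(\ref{eq:efficient}), we may take $\tau=d+o(1)$. Let $c>0$ be the least eigenvalue of $I$ over $\Theta^d$. The parameters with $\|\theta-t\|>n^{-1/4}$ contribute at most $Je^{-c\sqrt n/2}$ to $\int e^{-T/2}dV$. If any parameters remain, fix one of them, $\theta'$. By uniform continuity, all of them satisfy
\[
(1-\eta_n)I(\theta')\preceq I(\theta)\preceq(1+\eta_n)I(\theta'),
\]
where $\eta_n\to0$ does not depend on $t$. Bounding their contribution by a Gaussian integral over $\mathbb{R}^d$, we may take
\[
Z=\left(\frac{1+\eta_n}{1-\eta_n}\cdot\frac{2\pi}n\right)^{\frac d2}+Je^{-c\sqrt n/2}
\]
once $\eta_n<1$. For the finitely many other $n$, take $Z=J$.
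\end{IEEEproof}

The sequence of inequalities in Lemma~\ref{lem:kernel} is that of Feder and Merhav~\cite{FM96}, with the posterior replaced by a test kernel. Such a replacement is familiar from variational lower bounds on mutual information~\cite{BA03}. The Gaussian kernel in (b) corresponds to the maximum-entropy argument for the Bayes redundancy~\cite{Davisson83,CB94}. The function $g_y$ is the reciprocal inverse Gaussian density, and~(\ref{eq:g}) is the Cauchy--Schl\"omilch substitution. A related identity for reciprocal chi-square variables is used in~\cite{DX16}. We have not seen Pearson's statistic used as the kernel before; it is this choice that removes the error terms.

Next, we show that no constant below $2\pi e$ is valid in~(\ref{eq:main}), even for conditional two--stage codes.
\begin{theorem}
Consider the Bernoulli sources with $\Theta^1=[\frac14,\frac34]$, which satisfy Conditions 1--6, or with $\Theta^1=[0,1]$. Let $0<\epsilon<1$ and $0<c<2\pi e$. For infinitely many $n$, there is a conditional two--stage code with
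\begin{equation}
\mb{P}\left[\frac{R_n(l_n^{c2p},\theta)}{\frac12\log n}\ge1-\epsilon\right]<1-\frac1J\left(\frac{c}{n^\epsilon}\right)^{\frac12}.
\end{equation}
In particular, (\ref{eq:printed}) is false.
\label{thm:sharp}
\end{theorem}
\begin{IEEEproof}
Fix $\rho\in(0,1)$ with $2\pi e\rho^4>c$. Let $m\to\infty$, and choose even integers $n=n(m)$ such that
\[
\delta:=2^m/n\sim\rho\sqrt{\pi e/(2n^\epsilon)}.
\]
This only requires $n^{1-\epsilon/2}$ to be asymptotic to a given multiple of $2^m$. Take $\Phi^m=\{\frac12+\frac jn:-2^{m-1}\le j<2^{m-1}\}$, which lies in $[\frac14,\frac34]$ for large $m$.

Let $p$ be the fraction of ones in $x^n$. Call $x^n$ {\em inner} if $p$ is a point of $\Phi^m$ other than the two extreme points. The likelihood $\mu_\phi(x^n)$ increases for $\phi<p$ and decreases for $\phi>p$. Hence, for an inner sequence, $\gamma=p$ and $S_m(\gamma)$ is the type class of $x^n$, so that $l_n^{c2p}(x^n)=m+\log\binom n{np}$. Robbins' form of Stirling's formula~\cite{Robbins55},
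\begin{equation}
e^{\frac1{12j+1}}<\frac{j!}{\sqrt{2\pi j}\,(j/e)^j}<e^{\frac1{12j}},\qquad j\ge1,
\label{eq:robbins}
\end{equation}
gives $\binom n{np}\mu_p(x^n)\le(2\pi np(1-p))^{-1/2}$. Pinsker's inequality gives $\mu_\theta(x^n)\le\mu_p(x^n)e^{-2n(p-\theta)^2}$. Since $4p(1-p)\ge1-\delta^2$, every inner sequence satisfies
\begin{multline}
l_n^{c2p}(x^n)+\log\mu_\theta(x^n)\\
\le m-\frac12\log\frac{\pi n(1-\delta^2)}2-2n(p-\theta)^2\log e.
\label{eq:inner}
\end{multline}
For the other sequences, the left side is at most $m+2n$, so~(\ref{eq:inner}) holds with an additional term $O(n)$.

Now let $|\theta-\frac12|\le\rho\delta/2$. By Hoeffding's inequality, $X^n$ fails to be inner with probability at most $e^{-\Omega(n\delta^2)}=o(1/n)$. Also, $\mb{E}[2n(p-\theta)^2]=2\theta(1-\theta)\to\frac12$. Thus, uniformly in these $\theta$,
\begin{align*}
R_n(l_n^{c2p},\theta)&\le m-\frac12\log\frac{\pi en}2+o(1)\\
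&=\frac{1-\epsilon}2\log n+\log\rho+o(1).
\end{align*}
For large $m$, this is below $\frac{1-\epsilon}2\log n$. As $I(\theta)\ge4$, these $\theta$ have $V$-measure at least $2\rho\delta\sim\rho^2\sqrt{2\pi e/n^\epsilon}$, which eventually exceeds $\sqrt{c/n^\epsilon}$.
\end{IEEEproof}

Restricting~(\ref{eq:printed}) to codes that attain the minimax redundancy does not rescue it. For such a code and a level just above $\bar R_n$, the left side of~(\ref{eq:printed}) is zero, while by Fact~\ref{fact:minimax} the right side tends to $1-e^{-d/2}$.

Finally, we check that Condition~6 holds for the usual smooth families. The construction is Le Cam's one-step estimator~\cite[Section~5.7]{vdV98}.
\begin{theorem}
Let $\mu_\theta$ be stationary Markov sources of order $r\ge0$ whose transition probabilities $W_\theta(b|a)$, $a\in\mc{A}^r$, $b\in\mc{A}$, are positive and $C^2$ on a neighborhood of the compact set $\Theta^d$. If $\theta\mapsto W_\theta$ is one-to-one and $I(\theta)$ is nonsingular on $\Theta^d$, then Condition~6 holds.
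\label{thm:markov}
\end{theorem}
\begin{IEEEproof}
All constants below are uniform in $\theta$. Let $F$ be the empirical distribution of the $n-r$ blocks of length $r+1$ in $X^n$. Its mean $f(\theta)$ has the $C^2$ entries $\pi_\theta(a)W_\theta(b|a)$, where $\pi_\theta$ is the stationary distribution. Put $\Delta=F-f(\theta)$.

Since the transition probabilities are bounded below, the source forgets its past at a geometric rate $\beta<1$. Hence, the centered indicators of a given block at positions $i_1\le\dots\le i_4$ have a product with mean $O(\beta^{\max(i_2-i_1,\,i_4-i_3)})$. Summing over the positions gives $\mb{E}\|\Delta\|^4=O(n^{-2})$.

Let $L(\theta)$ be the matrix with columns $\nabla\ln W_\theta(b|a)$. Then $I=L\,\mathrm{diag}(f)L^{\!\top}$, which is $C^1$ and positive definite near $\Theta^d$. From $\sum_b\nabla W_\theta(b|a)=0$ we get $Lf=0$ and $L\,Df=I$. Thus, $G=I^{-1}L$ is a $C^1$ left inverse of the derivative $Df$. As $f$ is also one-to-one on the compact set $\Theta^d$, we have $\|t-\theta\|=O(\|f(t)-f(\theta)\|)$ there.

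Let $t\in\Theta^d$ minimize $\|F-f(t)\|$. Then $\|f(t)-f(\theta)\|\le2\|\Delta\|$, so $\|t-\theta\|=O(\|\Delta\|)$. Define $\hat\theta_n=t+G(t)(F-f(t))$. By Taylor's theorem,
\begin{align*}
\hat\theta_n-\theta&=G(t)\Delta+\left[t-\theta+G(t)(f(\theta)-f(t))\right]\\
&=G(\theta)\Delta+O(\|\Delta\|^2).
\end{align*}
Here $G(\theta)\Delta=I^{-1}LF$, and $(n-r)LF$ is a sum of $n-r$ martingale differences, each with covariance $I$. Therefore, $\mb{E}\|I^{1/2}G(\theta)\Delta\|^2=d/(n-r)$. The remainder has mean square $O(n^{-2})$, and~(\ref{eq:efficient}) follows from the triangle inequality.
\end{IEEEproof}

\section{Elaboration on the Results}
\label{sec:results}
In Section~\ref{subsec:memoryless}, we evaluate the bound for memoryless sources. In Section~\ref{subsec:regret}, we identify a quantity for which the constant $2\pi$ is valid. In Section~\ref{subsec:general}, we explain the form of Theorem~\ref{thm:main}(b).

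\subsection{Redundancy in Finite-Length Memoryless Sequences}
\label{subsec:memoryless}
For ternary memoryless sources, $d=2$ and $J=2\pi$, and Theorem~\ref{thm:main} reads
\begin{equation}
\mb{P}[R_n(l_n,\theta)\ge R_0]\ge1-e\,2^{R_0}/n.
\end{equation}
Thus, every code has redundancy at least $2.82$ bits on at least $40\%$ of the sources when $n=32$, and at least $4.82$ bits when $n=128$. These values replace the $4.26$ and $6.26$ bits reported in~\cite{BF11}. In general, the correction lowers the guaranteed level by $\frac d2\log e$ bits.

Letting the level decrease to $\bar R_n$ in Theorem~\ref{thm:main}(a) shows that
\begin{equation}
\bar R_n\ge\frac d2\log\frac n{2\pi e}+\log J
\end{equation}
for all $n\ge2$ and all alphabet sizes. That is, the term $o(1)$ in~(\ref{eq:minimax}) is never negative. For $d=1$, $\bar R_n$ is the capacity of the binomial channel, and this removes the negative remainder from the lower bound in~\cite[Theorem~2]{FBZBD26}.

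\subsection{Redundancy Vs Regret}
\label{subsec:regret}
For memoryless sources, let $\hat\mu(x^n)=\prod_a(N_a/n)^{N_a}$ be the maximized likelihood, and let $R_n^*=\mb{E}[l_n(X^n)+\log\hat\mu(X^n)]$ be the expected {\em regret}. Then~(\ref{eq:printed}) holds as printed, for every length function, if $R_n$ is replaced by $R_n^*$.

To see this, note that $2^{-R_n^*}\le\sum_{x^n}2^{-l_n(x^n)}\mu_\theta(x^n)/\hat\mu(x^n)$ by Jensen's inequality. Dirichlet's integral gives
\[
\int\frac{\mu_\theta(x^n)}{\hat\mu(x^n)}\,dV\le\frac{n^n}{\Gamma(n+\frac{d+1}2)}\prod_a\frac{\Gamma(N_a+\frac12)}{N_a^{N_a}}.
\]
The right side is at most $(2\pi/n)^{d/2}$, a standard estimate for Jeffreys' mixture (cf.~\cite{XB00}). Indeed, (\ref{eq:robbins}) and the log-convexity of $\Gamma$ give, with $0^0=1$,
\begin{align*}
\Gamma(N+\tfrac12)&=\frac{\sqrt\pi\,(2N)!}{4^NN!}\le\sqrt{2\pi}\,(N/e)^N,\\
\Gamma(n+\tfrac{d+1}2)&\ge n^{\frac{d-1}2}n!\ge\sqrt{2\pi}\,n^{\frac d2}(n/e)^n.
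\end{align*}
The inequalities of Kraft and Markov finish the proof, as in Lemma~\ref{lem:kernel}.

\subsection{Redundancy in General Parametric Families}
\label{subsec:general}
First, the factor $\kappa_n$ cannot be omitted. Let the first $N$ symbols be fair coin flips, followed by independent Bernoulli$(\theta)$ symbols with $\theta\in[\frac14,\frac34]$. Conditions 1--6 hold with $J=\pi/3$. At length $n=N$, the conditional two--stage code with $m=0$ has zero redundancy. Letting $\epsilon\uparrow1$ in~(\ref{eq:main}) forces $\kappa_N\ge J\sqrt{N/(2\pi e)}$. Hence, $\kappa_n$ has no bound that is uniform over families and lengths.

Second, Condition~6 cannot be omitted. Let $\theta\in[0,1]$, and let $X_1,X_2,\dots$ be independent bits such that $X_{2j-1}$ and $X_{2j}$ equal one with the respective probabilities
\[
\frac12+\frac{\cos4j\theta}{4j}\quad\text{and}\quad\frac12+\frac{\sin4j\theta}{4j}.
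\]
The distribution of the first pair determines $\theta$, and the Fisher information of the $j$th pair tends to $4$. Thus, Conditions 1--5 hold with $I(\theta)=2$. However, the divergence between any two members of the family is $\sum_jO(j^{-2})$, so a code with $m=0$ has redundancy bounded in $n$ and $\theta$. For $0<\epsilon<1$ and large $n$, the left side of~(\ref{eq:main}) is zero, whereas the right side tends to one for any bounded $\kappa_n$.

Finally, the examples of~\cite{BF11} include the family of all first-order Markov sources. Here $J$ is finite, but the Fisher information is unbounded near the boundary, so Conditions 1 and 3 do not hold together. Theorems~\ref{thm:main} and~\ref{thm:markov} apply to compact sets of positive transition matrices, and these sets have Jeffreys probability arbitrarily close to one. Consequently, (\ref{eq:main}) holds for the whole family with $\kappa_n=1$ and an additive error $o(1)$, uniformly in $l_n$ and $\epsilon$. We do not know whether this error can be removed, as it can for memoryless sources.

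\end{document}
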